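\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fotl}{\textsf{FOTL}}
\newcommand{\fotlx}{\textsf{FOTLX}}
\newcommand{\TProb}{\mathsf{P}}
\newcommand{\uP}{\mathcal{U}}
\newcommand{\iP}{\mathcal{I}}
\newcommand{\sP}{\mathcal{S}}
\newcommand{\eP}{\mathcal{E}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\always}{\square}
\newcommand{\sometime}{\lozenge}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\run}{\mathit{run}}
\newcommand{\done}{\mathit{done}}

\title{A Short Complexity Proof for Monadic Monodic\\ Temporal Logic with XOR Restrictions}
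\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dixon, Fisher, Konev and Lisitsa gave a $2^{O(K)}$ time bound for
satisfiability of normal form formulae in monadic, monodic first-order temporal
logic with XOR restrictions, where $K$ counts the combinations of predicates
that the restrictions allow. We give a short, self-contained proof, which
reduces the problem to finding one reachable cycle in a finite graph. It covers
constants and propositions, over both expanding and constant domains. We also
make explicit a factor that the original statement suppresses. It is polynomial
in the length of the formula and in $w!$, where $w$ is the number of variables
and constants, and it cannot be made polynomial in the length alone unless
$\mathsf{P}=\mathsf{PSPACE}$.
\end{abstract}

\section{Introduction}

First-order temporal logic (\fotl) can describe a system made up of arbitrarily
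many processes, but its valid formulae are not recursively enumerable.
Decidability is regained in the \emph{monadic, monodic} fragment~\cite{HWZ00},
which is $\mathsf{EXPSPACE}$-complete~\cite{HKKWZ03}. Dixon, Fisher, Konev and
Lisitsa~\cite{DFKL07} observed that many predicates in a specification are
mutually exclusive, since a process is in just one state at a time. Their logic
\fotlx{} has such \emph{XOR restrictions} built in. Their main theorem says
that, for formulae in normal form, the cost of deciding satisfiability is singly
exponential in the number of \emph{colours}, that is, of permitted combinations
of predicates.

The proof sketched in~\cite{DFKL07} estimates the size of a \emph{behaviour
graph}. For the hard step, which is to pass from a finite graph to a model
fulfilling every eventuality, it relies on~\cite[Theorem~5.15]{DFK06}. Here we
prove the complexity theorem, including this step, from the definitions. The
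dependence of the bound on the rest of the input, implicit in~\cite{DFKL07}, is
spelt out in Theorem~\ref{th:main}.

To see the difficulty, suppose that each process is in exactly one of the states
$\wait$, $\run$ and $\done$, and that the following hold at all times.
\[
\begin{array}{ll}
1. & \exists x.\ \run(x)\\
2. & \forall x.\ (\run(x)\imp\Next\done(x))\\
3. & \forall x.\ (\done(x)\imp\Next\done(x))\\
4. & \forall x.\ \sometime\done(x)
\end{array}
\]
These clauses have a model with a constant domain: let process $t$ run at moment
$t$. However, every such model is infinite, and at every moment some process has
yet to start. So we cannot check clause~4 by waiting until all processes have
finished.

Instead, we wait for \emph{one process of each colour}. This takes finite time,
and it is enough, because any other process could have imitated the
representative of its colour. All that has to be remembered is the set of colours
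of the representatives still waiting. When this set becomes empty, we refill it
and turn to the next eventuality. This is the \emph{breakpoint} technique of
Miyano and Hayashi~\cite{MH84}, applied to colours. Once the waiting set is part
of each node of the graph, \emph{any} path from an initial node that empties it
infinitely often yields a model. No nodes have to be eliminated, no paths
spliced, and no models made periodic.

\section{\fotlx}

\subsection{First-Order Temporal Logic}

\paragraph{Syntax.}
Formulae are built from predicate symbols, variables and constants by Boolean
connectives, quantifiers and temporal operators. There is no equality and there
are no function symbols. The normal form needs only the operators $\Next$
(`next'), $\always$ (`always') and $\sometime$ (`sometime'). All our formulae are
\emph{monadic}, meaning that predicate symbols are unary or nullary (the latter
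are \emph{propositions}). They are also \emph{monodic}, meaning that a subformula
headed by a temporal operator has at most one free variable.

\paragraph{Semantics.}
A temporal structure is a sequence $\gM=\gM_0,\gM_1,\dots$ of first-order
structures with non-empty domains $D_0\subseteq D_1\subseteq\cdots$, in which
each constant keeps the same value throughout. At moment $t$, quantifiers range
over $D_t$. The formulae $\Next\phi$, $\always\phi$ and $\sometime\phi$ say that
$\phi$ holds, respectively, at $t+1$, at every $t'\geq t$ and at some $t'\geq t$.
A sentence is \emph{satisfiable} if it holds at moment $0$ of some temporal
structure. This is the semantics of \emph{expanding domains}; for \emph{constant
domains} we also require all the $D_t$ to be equal.

\subsection{XOR Restrictions}

The finitely many predicate symbols in use are divided into non-empty
\emph{XOR sets} $X_1,\dots,X_n$, of sizes $N_1,\dots,N_n$, and $N_a$ further,
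unrestricted, symbols. A \emph{colour} is a set of predicate symbols with exactly
one member in each $X_i$. The number of colours is thus
\[
K=N_1\cdot N_2\cdots N_n\cdot 2^{N_a}.
\]
In \fotlx{} we admit only those first-order structures in which, for each element
$d$, the unary predicates true of $d$, together with the true propositions, form
a colour. This is \emph{the colour of $d$}.

\subsection{Normal Form}

A \emph{problem in normal form}~\cite{DFK06,DFKL07} is a formula
\[
\TProb\;=\;\iP\land\always\uP\land\always\forall x\,\sP\land\always\forall x\,\eP,
\]
where
\begin{enumerate}
\itemsep=0pt
\item $\iP$ and $\uP$ are first-order sentences;
\item $\sP$ is a conjunction of \emph{step clauses} $\phi(x)\imp\Next\psi(x)$; and
\item $\eP$ is a conjunction of \emph{eventualities}
  $\sometime L_0(x),\dots,\sometime L_{m-1}(x)$.
\end{enumerate}
In~\cite{DFKL07}, each $\phi$ is a conjunction of literals, each $\psi$ a
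disjunction of literals, and each $L_j$ a literal. We never use this, so they may
be any first-order formulae with at most $x$ free. Adding
$\sometime\mathbf{true}$ if necessary, we assume $m\geq1$. Note that
$\always\forall x\,\eP$ says that every element satisfies every $L_j$ infinitely
often.

\subsection{Complexity}

Let $\ell$ be the length of $\TProb$, including the declaration of its predicate
symbols, and let $w$ be the number of distinct variables and constants in it.

\begin{theorem}\label{th:main}
Satisfiability of monadic \fotlx{} problems in normal form, over expanding or over
constant domains, can be decided deterministically in time polynomial in
$\ell\cdot2^K\cdot(2K)^w$, and hence in time
\[
2^{O(N_1\cdot N_2\cdots N_n\cdot 2^{N_a})}\cdot(\ell\cdot w!)^{O(1)}.
\]
The implied constants are absolute.
\end{theorem}

This is Theorem~1 of~\cite{DFKL07}. Only the first factor is displayed there, as
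the proof absorbs into the $O$-notation both the length of the formula and the
number of ways to colour the constants. Our bound is $2^{O(K)}$ outright whenever
$\log\ell+w\log(2K)=O(K)$. In general a second factor is unavoidable, as
Proposition~\ref{prop:hard} will show.

We need just one, standard, fact about non-temporal logic. A \emph{collapse} of a
first-order structure $A$ onto a structure $B$ is a surjection between their
domains that preserves colours and the values of constants.

\begin{lemma}\label{lem:collapse}
If $h$ is a collapse of $A$ onto $B$ then, for every first-order formula $\phi$
and assignment $\ga$, we have $A\models^{\ga}\phi$ if, and only if,
$B\models^{h\circ\ga}\phi$.
\end{lemma}
\begin{proof}
By induction on $\phi$. Atoms are preserved by definition, the Boolean cases are
immediate, and the quantifier cases hold because $h$ is onto.
\end{proof}

\section{Breakpoint Graphs}

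\subsection{Construction}

A \emph{token} is a pair consisting of a colour and a \emph{tag}, which is either
a constant of $\TProb$ or the symbol~$*$. A \emph{snapshot} is a non-empty set of
tokens whose colours agree on the propositions, and in which each constant tags
exactly one token. We regard a snapshot as a first-order structure: its elements
are its tokens, with their given colours, and each constant denotes the token it
tags.

Given snapshots $A$ and $A'$, we call $b\in A'$ a \emph{successor} of $a\in A$ if
the two have the same tag and, for every step clause $\phi(x)\imp\Next\psi(x)$,
\[
A\models\phi(a)\quad\text{implies}\quad A'\models\psi(b).
\]

\begin{definition}[Breakpoint Graph]
The nodes of the graph $G_\TProb$ are the triples $\langle A,W,j\rangle$, where
$A$ is a snapshot satisfying $\uP$, $W\subseteq A$, and $j$ is an integer modulo
$m$. (The tokens in $W$ are `waiting for $L_j$'.) There is an edge from
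$\langle A,W,j\rangle$ to $\langle A',W',j'\rangle$ when
\begin{itemize}
\itemsep=0pt
\item[(E1)] every $a\in A$ has a successor in $A'$;
\item[(E2)] every $a\in W$ with $A\not\models L_j(a)$ has a successor in $W'$; and
\item[(E3)] if $W=\emptyset$ then $W'=A'$ and $j'=j+1$, and otherwise $j'=j$.
\end{itemize}
For constant domains we require in addition that
\begin{itemize}
\item[(E4)] every $b\in A'$ is a successor of some $a\in A$.
\end{itemize}
A node is \emph{initial} if $A\models\iP$, and is a \emph{breakpoint} if
$W=\emptyset$. An infinite path is \emph{accepting} if it starts at an initial
node and visits breakpoints infinitely often.
\end{definition}

\begin{example}
For the clauses in the Introduction, let $A=\{\wait,\run,\done\}$, where each
predicate stands for the corresponding token with tag $*$. An accepting path is
obtained by repeating the cycle
\[
\langle A,\emptyset,0\rangle\to\langle A,A,0\rangle\to
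\langle A,\{\done\},0\rangle\to\langle A,\emptyset,0\rangle .
\]
The waiting set empties although the colour $\wait$ is present at every moment.
\end{example}

\subsection{Correctness}

\begin{lemma}\label{lem:path}
Under either semantics, $\TProb$ is satisfiable if, and only if, $G_\TProb$ has an
accepting path.
\end{lemma}

\begin{proof}
\emph{From a model to a path.}
Let $\gM$ be a model of $\TProb$. We may assume that distinct constants have
distinct values. Indeed, we can let each constant denote a new element, coloured
at every moment like its old value; by Lemma~\ref{lem:collapse} the result is
still a model. Tag each element with the constant denoting it, or with $*$ if
there is none. Let $h_t(d)$ be the token formed by the colour of $d$ in $\gM_t$
and its tag, and put $A_t=h_t(D_t)$. Then $h_t$ collapses $\gM_t$ onto the
snapshot $A_t$. By Lemma~\ref{lem:collapse}, $A_0\models\iP$, every
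$A_t\models\uP$, and $h_{t+1}(d)$ is a successor of $h_t(d)$ for all $d\in D_t$.
This gives (E1), and also (E4) if the domains are constant.

Now define finite sets $F_t\subseteq D_t$ of representatives, and indices $j_t$,
starting from $F_0=\emptyset$ and $j_0=0$.
\begin{itemize}
\itemsep=0pt
\item If $F_t=\emptyset$, let $F_{t+1}$ consist of one $h_{t+1}$-preimage of each
  token in $A_{t+1}$, and let $j_{t+1}=j_t+1$.
\item Otherwise, let $F_{t+1}=\{d\in F_t\mid\gM_t\not\models L_{j_t}(d)\}$ and
  $j_{t+1}=j_t$.
\end{itemize}
By construction, the nodes $\langle A_t,h_t(F_t),j_t\rangle$ satisfy (E2) and
(E3), and so form a path. While $F_t$ is non-empty, it gains no members and $j_t$
stays fixed. Each of its finitely many members eventually satisfies $L_{j_t}$ and
is removed. So $F_t$ is empty infinitely often, and the path is accepting.

\medskip\noindent
\emph{From a path to a model.}
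Let $\langle A_t,W_t,j_t\rangle$, $t\geq0$, be an accepting path. A \emph{thread}
starting at moment $s$ is a sequence of tokens $a_t\in A_t$, $t\geq s$, such that
each $a_{t+1}$ is a successor of $a_t$ and, for every $j$, we have
$A_t\models L_j(a_t)$ for infinitely many $t$.

We claim that every token $a_s\in A_s$ starts a thread. Using (E1), choose
successors $a_{s+1},a_{s+2},\dots$ in turn, \emph{taking $a_{t+1}$ in $W_{t+1}$
whenever possible}. Let $u<u'$ be consecutive moments at which the path visits a
breakpoint, with $u\geq s$. Then $a_{u+1}\in A_{u+1}=W_{u+1}$, whereas
$a_{u'}\notin W_{u'}=\emptyset$. So for some $t$ with $u<t<u'$ we have
$a_t\in W_t$ and $a_{t+1}\notin W_{t+1}$. By our choice, $a_t$ has no successor in
$W_{t+1}$, and so (E2) gives $A_t\models L_{j_t}(a_t)$. By (E3),
$j_t=j_{u'}=j_u+1$. Successive intervals between breakpoints therefore fulfil the
eventualities in cyclic order, which proves the claim.

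For expanding domains, let $D_t$ be the set of threads starting at or before $t$.
For constant domains, let it be the set of threads starting at $0$; in this case
(E4) lets us prolong any thread backwards to moment $0$. Either way, by the
claim, the map $h_t$ sending a thread to its token at moment $t$ takes $D_t$ onto
$A_t$. Define $\gM_t$ on $D_t$ by giving each thread $d$ the colour of $h_t(d)$.
Let each constant $c$ denote a thread starting from the token tagged $c$ in $A_0$.
As successors keep their tags, this thread passes through the token tagged $c$ in
every $A_t$. Thus $h_t$ collapses $\gM_t$ onto $A_t$. By
Lemma~\ref{lem:collapse}, $\gM$ satisfies $\iP\land\always\uP$ because the
snapshots do, and satisfies $\always\forall x\,\sP\land\always\forall x\,\eP$
because its elements are threads.
\end{proof}

\subsection{Decision Procedure}

\begin{proof}[Proof of Theorem~\ref{th:main}]
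Let $\TProb$ have $k$ constants and $v$ variables, so that $w=k+v$. In a node,
each of the $K$ tokens tagged $*$ is outside $A$, in $A\setminus W$, or in $W$.
The token of each constant has one of $K$ colours, and is or is not in $W$. So
$G_\TProb$ has at most $m\cdot3^K\cdot(2K)^k$ nodes, where $m\leq\ell$.

To recognise nodes, initial nodes and edges, we only have to evaluate first-order
subformulae of $\TProb$ in snapshots. Forgetting tags collapses a snapshot onto a
structure with at most $K$ elements, where we can tabulate the value of every
subformula under each of the at most $K^v$ assignments. Hence $G_\TProb$ can be
built in time polynomial in $\ell\cdot2^K\cdot(2K)^w$.

As the graph is finite, Lemma~\ref{lem:path} shows that $\TProb$ is satisfiable
exactly when some breakpoint is reachable from an initial node and lies on a
cycle. Graph search decides this in time polynomial in the size of $G_\TProb$.
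The second form of the bound follows from $(2K)^w\leq w!\,e^{2K}$.
\end{proof}

It remains to explain why the bound has a second factor. The reason is the
familiar hardness of evaluating first-order formulae, and has nothing to do with
time.

\begin{proposition}\label{prop:hard}
Satisfiability of problems in normal form is $\mathsf{PSPACE}$-hard already for
$K=2$. So, unless $\mathsf{P}=\mathsf{PSPACE}$, it cannot be decided in time
$f(K)\cdot\ell^{O(1)}$ for any function $f$.
\end{proposition}
\begin{proof}
Deciding the truth of a closed quantified Boolean formula
$Q_1p_1\dots Q_rp_r.\,\theta(p_1,\dots,p_r)$ is
$\mathsf{PSPACE}$-complete~\cite{SM73}. Take a single, unrestricted, unary
predicate $R$, let $\uP$, $\sP$ and $\eP$ be trivially true, and let $\iP$ be
\[
\exists x\,R(x)\;\land\;\exists x\,\lnot R(x)\;\land\;
Q_1x_1\dots Q_rx_r.\,\theta(R(x_1),\dots,R(x_r)).
\]
In any structure satisfying the first two conjuncts, $R(x_i)$ ranges over both
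truth values. So the problem is satisfiable exactly when the given formula is
true.
\end{proof}

\section{Concluding Remarks}

The proof rests on one equivalence, Lemma~\ref{lem:path}. In one direction we
follow finitely many representatives, and in the other we choose successors
greedily. The XOR restrictions affect only the number of colours. Propositions are
part of the colour and constants are tags, so neither needs its own treatment of
eventualities, and the two semantics differ by one condition on edges.

\subsection{Related Work}

The closest proof is that of~\cite{DFKL07}, taken together with the behaviour
graph analysis of Degtyarev, Fisher and Konev~\cite{DFK06}. Our snapshots are
essentially their \emph{colour schemes}, which in turn come from the classical
decision procedure for monadic logic~\cite{BGG97}. That route
\begin{itemize}
\itemsep=0pt
\item calls a first-order satisfiability procedure to find nodes and edges,
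  whereas we evaluate formulae in the snapshots themselves;
\item repeatedly deletes nodes from which some eventuality cannot be reached, with
  separate conditions for colours, constants and propositions, whereas we look for
  one cycle; and
\item assembles a special infinite path from finite pieces so as to serve all
  eventualities, whereas any accepting path will do here.
\end{itemize}
The analysis in~\cite{DFK06} does, of course, serve a further purpose: it proves
the completeness of a resolution calculus, and is not confined to monadic
formulae.

The other established route uses the \emph{quasimodels} of Hodkinson, Wolter and
Zakharyaschev~\cite{HWZ00}. A quasimodel is an infinite sequence of sets of types,
with a fulfilling run through each type. After relating quasimodels to models, one
still has to decide whether a quasimodel exists. This is done either by B\"uchi's
theorem on monadic second-order logic, or by cutting and pasting quasimodels into
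an ultimately periodic form of bounded length. The latter method underlies the
$\mathsf{EXPSPACE}$ bound of~\cite{HKKWZ03}. We take two ideas from this work:
using runs (our threads) as domain elements, and waiting for one representative of
each type. We do not need its second stage, since Lemma~\ref{lem:path} leads
straight to a finite graph.

The set $W$ and its resetting are due to Miyano and Hayashi~\cite{MH84}, who used
them to remove alternation from B\"uchi automata. The index $j$ is the usual
counter for merging several B\"uchi conditions into one. Our contribution is to
apply these devices directly to the normal form, where they replace the arguments
described above; no theorem about automata is assumed.

More recently, Geatti, Gianola and Gigante~\cite{GGG25} used first-order automata
to simplify the decidability proof for monodic \fotl{} on \emph{finite} words. The
need to fulfil eventualities infinitely often, which is the issue in
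Lemma~\ref{lem:path}, does not arise in that setting.

\subsection{Future Work}

The models we construct may be infinite and, as the example in the Introduction
shows, sometimes must be. So the graph does not decide satisfiability over finite
domains, which is the natural question for a protocol run by finitely many
processes. It would be interesting to find an equally short argument for that
case, and to see whether breakpoints also shorten the completeness proof for
monodic temporal resolution.

\end{document}
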